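# Quadratic Image Labeling in Polylogarithmic Parallel Time for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic relaxation of image labeling minimizes a data cost plus a smoothness cost over one probability simplex per pixel. We solve it to additive error ε with work nearly linear in the graph size times the number of labels. The parallel time is polylogarithmic in the graph size, the number of labels, the magnitude of the data and 1/ε. The result holds for convex Lipschitz data costs on any graph whose edge weights are nonnegative and shared by all labels. The algorithm is randomized, and costs are counted in real arithmetic. Each update runs knockout tournaments of two-label problems, which replace the labels by polylogarithmically many pixel-dependent mixtures. We prove that these mixtures capture an inverse-polylogarithmic share of the remaining improvement.

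***Index Terms*—** parallel quadratic programming, image labeling, Markov random field, Laplacian solver

## 1. INTRODUCTION

The labeling program

$$\min_x\ F(x)=\sum_{k=1}^K\Big(\tfrac12E(x_k)+\sum_{r\in\Omega}d_{rk}(x_k(r))\Big)\quad\text{s.t.}\quad\sum_kx_k(r)=1,\quad x_k(r)\ge0\tag{1}$$

assigns a distribution over $K\ge2$ labels to each of the $n$ pixels $r\in\Omega$. Here

$$E(u)=\sum_{\{r,r'\}}\omega_{rr'}\big(u(r)-u(r')\big)^2=\langle u,Lu\rangle,$$

where $L$ is the Laplacian of a graph with weights $\omega_{rr'}\ge0$.

Brand and Chen [1] proposed this program, with linear data costs, together with a multiplicative update that treats all variables simultaneously. Their aim was to make image-sized quadratic programs tractable through parallelism. One of their updates is cheap, but it passes information across only one edge, and they prove no bound on the number of updates that Eq. (1) requires. We ask whether the *whole computation* can be parallelized, over pixels and labels at once, without substantially more work.

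Let $N$ be the number of pixels plus the number of edges. We assume that, for a known $U\ge1$, all weighted degrees are at most $U$ and each $d_{rk}$ is convex and $U$-Lipschitz on $[0,1]$. An arithmetic operation on reals costs one unit, as does the evaluation of a subgradient $d'_{rk}\in[-U,U]$. *Work* counts all operations and *depth* is parallel time. The optimal value is $F^*$, the target error is $\varepsilon\in(0,1]$, and

$$\ell=\log_2(2NKU/\varepsilon).$$

We may take $K=2^J$ (see Section 3.1). Extend each $d_{rk}$ to $\mathbb R$ with slope $-U$ below $0$ and slope $U$ above $1$. Fix an integer $B$ and put $\beta=1/(20(J+1))$. The update of a feasible $x$ has four steps.

**Prices.** Place the labels in uniformly random order at the leaves of a complete binary tree. We run one tournament on this tree for each sign $e=\pm1$ and each amplitude $a\in\{1,\frac12,\dots,2^{1-B}\}$. In that tournament, leaf $k$ has the price function

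$$g_k(r)=e\big[(Lx_k)(r)+d'_{rk}(x_k(r)+ea/4)\big].\tag{2}$$

Its mixture $\varphi^k(r)\in\mathbb R^K$ is the $k$th unit vector.

**Matches.** Put $h=\beta^2a/J$. A node $G$ with children $G_1,G_2$ solves the two-label problem

$$\min_{z\in[0,1]^\Omega}\ \langle g_{G_1},z\rangle+\langle g_{G_2},1-z\rangle+hE(z).\tag{3}$$

With $\Gamma(z)(r)=\sum_{r'}\omega_{rr'}(z(r)-z(r'))^2$, it then sets, pixel by pixel,

$$\varphi^G=z\varphi^{G_1}+(1-z)\varphi^{G_2},\qquad g_G=zg_{G_1}+(1-z)g_{G_2}+h\Gamma(z).\tag{4}$$

**Averages.** Each level of the tree, with $R$ nodes say, yields one *mixed label*. Its mixture, price and capacity are

$$\varphi=\frac1R\sum_G\varphi^G,\qquad\bar g=\frac1R\sum_Gg_G,\qquad T=\frac{Rh}{4J}.\tag{5}$$

All tournaments together give $Q=2B(J+1)$ mixed labels. Index them by $\alpha$ so that $R_1\ge\dots\ge R_Q$.

**Reduced program.** Choose amounts $s_\alpha\in[0,T_\alpha]^\Omega$, with cumulative sums $S_\alpha=\sum_{\alpha'\le\alpha}e_{\alpha'}s_{\alpha'}$, by solving

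$$\min_s\ \Phi(s)=\sum_{\alpha=1}^Q\langle\bar g_\alpha,s_\alpha\rangle+4\sum_{\alpha=1}^{Q-1}\frac{E(S_\alpha)}{R_{\alpha+1}}\quad\text{s.t.}\quad S_Q=0.\tag{6}$$

With $\Pi$ the Euclidean projection of each pixel onto the simplex, the update is

$$\hat x=\Pi\Big(x+\frac1Q\sum_\alpha e_\alpha s_\alpha\varphi^\alpha\Big).\tag{7}$$

Three features explain the construction.

- A tournament has $K-1$ matches but only $\log_2K$ rounds, and all tournaments run in parallel.
- Without edges, $g_G$ is the lowest price below $G$. With edges, the term $h\Gamma(z)$ pays for switching labels between neighbors. The resulting losses add over the rounds instead of multiplying.
- Averaging over $R$ nodes spreads a move over at least $R$ labels, which divides its smoothness cost by $R$.

The update converges linearly, at a rate that depends only polylogarithmically on the problem.

**Theorem 1.1** *There is an absolute constant $c_0$ with the following property. Under the assumptions above, let $K=2^J$ and $B\ge c_0\ell$. Suppose that Eqs. (3) and (6) are solved feasibly and within $2^{-B}$ of their optimal values. Then for every feasible $x$, with probability at least $1-2^{-B/2}$,*

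$$F(\hat x)-F^*\le\Big(1-\frac1\kappa\Big)\big(F(x)-F^*\big)+\frac{\varepsilon}{2\kappa},\qquad\kappa=O(B^4\log^{10}K).$$

Both subproblems reduce to polylogarithmically many Laplacian-type linear systems. This gives the main result.

**Theorem 1.2** *Under the assumptions above, and for every $K\ge2$, a randomized algorithm finds a feasible $x$ with $F(x)\le F^*+\varepsilon$ using*

$$NK\,\ell^{O(1)}\ \text{work}\qquad\text{and}\qquad\ell^{O(1)}\ \text{depth}.$$

*It succeeds with probability at least $1-1/(NK)$. The implied constants are absolute.*

On an image grid the output has $\Theta(NK)$ entries, so the work is optimal up to the polylogarithmic factor. The smoothing strength enters only through $\log U$. The theorems are proved in Appendices A and B.

## 2. RELATED WORK

For one scalar variable per vertex with nonnegativity constraints, Chen, Peng and Wang [2] obtained nearly linear sequential time. Like them, we refine a solution by repeatedly compressing the residual problem, although we compress the labels and leave the graph intact. Vladu [3] reached depth $\tilde O(n^{1/3})$ for the scalar problem, with an $\tilde O(n^{1/3})$ overhead in work. Liu, Sidford and Tu [4] give near-optimal parallel algorithms for the related problem of M-matrix scaling. These works concern scalar variables. Our main contribution is the treatment of arbitrarily many coupled labels.

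Simplex-constrained Dirichlet energies also arise in phase-field models. Gräser and Sander [5] give a globally convergent multigrid method for them and observe multigrid rates experimentally. The standard bound for interior-point methods on the quadratic case of Eq. (1) is $\tilde O(\sqrt{nK})$ successive linear systems. We know of no published algorithm with the guarantees of Theorem 1.2.

Reduction to two-label problems is a familiar idea in discrete labeling [6]. Fusion moves [7] and hierarchical fusion [8] combine labelings along a tree and are the closest antecedents of our tournaments. Those methods approximate an NP-hard problem. Here the prices (4) and the averages (5) yield convergence to the optimum of a convex one.

The cumulative variables in Eq. (6) follow Ishikawa's layered graph [9]. Appendix B uses a shifted barrier in the spirit of Polyak [10], and the sup-norm control of Hessians developed for matrix scaling [11, 12]. Its maximum principle is akin to the invariant-set method of Dupuis and Ishii [13]. Beyond standard convexity facts, the proofs rely on the linear solver of Peng and Spielman [14] and on Hoeffding's sampling bounds [15].

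## 3. IMAGE PROCESSING APPLICATIONS

### 3.1. Image Labeling

For nonnegative affinities, the Markov random field program of [1, Eq. (7)] is Eq. (1) with linear $d_{rk}$ and with the affinities multiplied by $2\eta$. Separable convex quadratic data costs are covered as well.

User annotations forbid certain labels at certain pixels. Suppose every pixel retains a permitted label, and give each forbidden pair the cost $d_{rk}(t)=3Ut$. At feasible points $|Lx_k|\le U$. A forbidden label therefore has marginal cost at least $2U$, and a permitted label at most $2U$. Transferring all forbidden mass to permitted labels cannot increase $F$, so annotations are enforced exactly at the price of tripling $U$. Adding labels that are forbidden everywhere makes $K$ a power of two.

### 3.2. Multilayer Matting

In gradient-domain matting, the opacities $x_k$ sum to one and should follow guidance values $b_{krr'}\in[-1,1]$ on oriented edges. The cost is

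$$\tfrac12\sum_k\sum_{(r,r')}\omega_{rr'}\big(x_k(r)-x_k(r')-b_{krr'}\big)^2.$$

Expanding the squares gives Eq. (1), up to a constant, with linear data costs of slope at most $U$ in absolute value. Theorem 1.2 thus applies to any number of layers. For any minimizer $x^*$, first-order optimality also gives $\sum_kE(x_k-x_k^*)\le2\varepsilon$.

## 4. SUMMARY

Tournaments of two-label problems reduce each step of quadratic labeling to a program with polylogarithmically many mixed labels. This yields nearly linear work and polylogarithmic depth in both the image size and the number of labels. The proof needs the same nonnegative edge weights for every label. The logarithmic exponents are large, and we make no claim about practical speed or finite-precision behavior.

## A. PROOF OF LINEAR CONVERGENCE

Put $\xi=2^{-B}$ and $\delta=\sqrt{10U\xi}$. For $u=(u_1,\dots,u_K)\ge0$, define

$$f^e(u)=F(x+eu)-F(x)=\sum_k\Big(\tfrac12E(u_k)+\sum_r\psi_{rk}(u_k(r))\Big),$$

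where

$$\psi_{rk}(t)=d_{rk}(x_k(r)+et)-d_{rk}(x_k(r))+et(Lx_k)(r).$$

Each $\psi_{rk}$ is convex, $2U$-Lipschitz and zero at $0$. The price (2) is a subgradient at $a/4$, so

$$\begin{aligned}\psi_{rk}(t)&\le g_k(r)\,t&&(0\le t\le a/4),\\ \psi_{rk}(t)-\psi_{rk}(t')&\ge g_k(r)(t-t')&&(t\ge t'\ge a/4).\end{aligned}\tag{8}$$

Since $\Gamma(z)\le U$ and $Jh\le1$, all tournament prices lie in $[-2U,3U]$.

We show that moves of mixed labels can be carried out at their stated prices (Lemma A.2), and that an arbitrary move can be decomposed into such moves (Lemma A.4). The decomposition may lose a factor in capacities and smoothness costs. It must lose no factor in the linear terms, because the terms of the two signs may nearly cancel.

### A.1. One tournament

Fix $e$ and $a$, and identify a node with the set of labels below it. Write $g\preceq_tg'$ if $g\le g'+L\sigma$ pointwise for some $\sigma\in[0,t]^\Omega$. These relations can be averaged, and they can be chained by adding their subscripts.

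**Lemma A.1** *If $k\in G$, then $g_G\preceq_{\beta^2a}g_k+J\delta$.*

*Proof.* Let $y=g_{G_1}-g_{G_2}+2hLz$ be the gradient of Eq. (3) at the computed $z$. Then $|y|\le7U$. The identity $L(z^2)=2zLz-\Gamma(z)$ gives

$$g_G=g_{G_1}+hL(2z-z^2)-(1-z)y=g_{G_2}+hL(1-z^2)+zy.$$

Suppose $\gamma=z(r)y(r)>0$. Multiplying $z(r)$ by $1-t$, with $t=\gamma/(8U)<1$, lowers the objective by at least $t\gamma-Ut^2\ge\gamma^2/(10U)$. Hence $zy\le\delta$, and by symmetry $-(1-z)y\le\delta$.

Both $2z-z^2$ and $1-z^2$ lie in $[0,1]$. Therefore $g_G\preceq_hg_{G_i}+\delta$ for $i=1,2$. Chain these relations down to $k$ and use $Jh=\beta^2a$. ∎

**Lemma A.2** *For every mixed label and every $s\in[0,T]^\Omega$,*

$$f^e(s\varphi)\le\langle\bar g,s\rangle+E(s)/R.$$

*Proof.* The mixture $\varphi^G(r)$ is the law of the leaf reached by a random descent from $G$ that takes the first child of each node $H$ with probability $z_H(r)$. Let $\pi_H(r)$ be the probability of visiting the internal node $H$. Then $\sum_H\pi_H\le J$, and Eq. (4) gives

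$$g_G=\sum_k\varphi^G_kg_k+hI_G,\qquad I_G=\sum_H\pi_H\Gamma(z_H).\tag{9}$$

Couple the descents at $r$ and $r'$ so that they first separate at $H$ with probability at most $\pi_H(r)|z_H(r)-z_H(r')|$. By Cauchy–Schwarz,

$$\|\varphi^G(r)-\varphi^G(r')\|_1^2\le4J\sum_H\pi_H(r)\big(z_H(r)-z_H(r')\big)^2.$$

The nodes of a level have disjoint label sets, so $\|\varphi(r')\|_2^2\le1/R$. On each edge write

$$s(r)\varphi(r)-s(r')\varphi(r')=(s(r)-s(r'))\varphi(r')+s(r)(\varphi(r)-\varphi(r')).$$

Squaring and summing, and then using $s\le Rh/(4J)$, we get

$$\tfrac12\sum_kE(s\varphi_k)\le\frac{E(s)}R+\frac{4J}{R^2}\sum_G\langle I_G,s^2\rangle\le\frac{E(s)}R+\frac hR\sum_G\langle I_G,s\rangle.$$

Finally, $s\varphi_k\le T/R\le a/4$. Apply the first inequality of Eq. (8), followed by Eq. (9). ∎

### A.2. Comparison with reference prices

We now define auxiliary programs that appear only in the analysis. They depend on $x,e,a$, but not on the random order of the labels.

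For $i=0,\dots,J$, put $K_i=K/2^i$. Each pixel will have a set $A_i(r)$ of $K_i$ labels, and $A_0(r)$ contains all labels. Let $v^i$ minimize $\sum_k\big(\frac12E(v_k)+\langle g_k,v_k\rangle\big)$ subject to

$$0\le v_k\le a,\qquad v_k(r)=0\ \text{ for }k\notin A_i(r),\qquad\sum_kv_k(r)=\beta aK_i.$$

This program is feasible. Its KKT conditions provide $\lambda^i\in\mathbb R^\Omega$ such that

$$\begin{aligned}(Lv^i_k+g_k)(r)&\le\lambda^i(r)&&\text{if }v^i_k(r)>0,\\(Lv^i_k+g_k)(r)&\ge\lambda^i(r)&&\text{if }k\in A_i(r)\text{ and }v^i_k(r)<a.\end{aligned}\tag{10}$$

Fewer than $K_i/2$ labels have $v^i_k(r)>2\beta a$. For $i<J$, choose $A_{i+1}(r)$ to contain them. For $i=J$ there are none, and we put $A_{J+1}(r)=\emptyset$.

Let $\Lambda$ be the least power of two with $\Lambda\ge3B/\beta^3$. Assign to step $i$ the tree level with $R=\max(1,K_i/\Lambda)$ nodes, and put $\mu=\beta aK_i/R$. Call the random order *good* if

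$$\sum_{k\in G}v^i_k(r)\le(1+\beta)\mu,\qquad\sum_{k\in G}\big(v^i_k(r)-\beta^2a\big)^+\ge(1-2\beta)\mu\tag{11}$$

for every $e,a,i,r$ and every node $G$ of the assigned level.

The first sum has mean $\mu$. The second has mean at least $(1-\beta)\mu$, because at most $K_i$ entries are nonzero. If $R=1$, both sums equal their means and Eq. (11) holds.

Otherwise $\mu=\beta a\Lambda$, and $G$ is a uniform sample without replacement. By [15, Theorems 1 and 4], a sum of such samples from $[0,a]$ with mean $m$ exceeds $(1+\beta)m$ with probability at most $\exp(-\beta^2m/(3a))$. It falls below $(1-\beta)m$ with probability at most $\exp(-\beta^2m/(2a))$. Each inequality in Eq. (11) therefore fails with probability at most $\exp(-B)$. For large $c_0$, the order is good except with probability

$$4B(J+1)nK\exp(-B)\le2^{-B/2}.$$

From here on, assume that the order is good.

**Lemma A.3** *The price of the level assigned to step $i$ satisfies $\bar g\preceq_{3\beta a}\lambda^i+J\delta$.*

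*Proof.* It suffices to prove the relation for each node $G$ of the level and average. For $k\in G$, take $\sigma_k\in[0,\beta^2a]^\Omega$ from Lemma A.1 and put $w_k=v^i_k-\sigma_k$. By Eq. (10),

$$Lw_k\le\lambda^i+J\delta-g_G\qquad\text{wherever }v^i_k>0.\tag{12}$$

Define $\theta(r)$ as the unique solution of

$$\sum_{k\in G}\big(w_k(r)-\theta(r)\big)^+=(1-2\beta)\mu.$$

The second inequality of Eq. (11) gives $\theta\ge0$. Also $(w_k-3\beta a)^+\le(1-3\beta)v^i_k$ and $(1-3\beta)(1+\beta)<1-2\beta$. The first inequality of Eq. (11) therefore gives $\theta\le3\beta a$.

Fix $r$, and let $Y$ be the nonempty set of $k\in G$ with $w_k(r)>\theta(r)$. The function $\sum_{k\in Y}(w_k-\theta)$ is at most $(1-2\beta)\mu$ everywhere and attains this value at $r$. Its Laplacian at $r$ is thus nonnegative. Every $k\in Y$ has $v^i_k(r)>0$, so Eq. (12) yields

$$(L\theta)(r)\le\frac1{|Y|}\sum_{k\in Y}(Lw_k)(r)\le\lambda^i(r)+J\delta-g_G(r).$$

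This is the claimed relation, with $\sigma=3\beta a-\theta$. ∎

### A.3. Decomposing a move

Put $C=8\Lambda J^2/\beta^2=O(BJ^7)$.

**Lemma A.4** *Fix $e$, and let $u\ge0$ satisfy $\sum_ku_k\le1$. There are amounts $s_\alpha\in[0,CT_\alpha]^\Omega$, for the mixed labels of sign $e$, such that*

$$0\le\sum_ku_k-\sum_\alpha s_\alpha\le K\xi$$

*and*

$$f^e(u)\ge\sum_\alpha\Big(\langle\bar g_\alpha,s_\alpha\rangle+\frac{E(s_\alpha)}{CR_\alpha}\Big)-nJ\delta-2nKU\xi.$$

*Proof.* We lower $u$ by successive truncations, treating the amplitudes in decreasing order. The phase for amplitude $a$ starts with all entries at most $a$ and has steps $i=0,\dots,J$. Put $t_i=a/4+5i\beta a$. Before step $i$ we maintain

$$u_k(r)\le t_i\qquad\text{for }k\notin A_i(r).\tag{13}$$

This is vacuous for $i=0$.

At step $i$, Lemma A.3 gives $\sigma\in[0,3\beta a]^\Omega$ with $\bar g\le\lambda^i+L\sigma+J\delta$. Set

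$$V_k=t_i+\sigma+v^i_k,\qquad u'_k=\min(u_k,V_k),\qquad p_k=u_k-u'_k.$$

For $k\notin A_{i+1}(r)$ we have $V_k(r)\le t_{i+1}$, so $u'$ satisfies Eq. (13) for the next step. After step $J$, all entries are at most $t_{J+1}=a/2$, as the next phase requires.

Suppose $p_k(r)>0$. Then $k\in A_i(r)$, $v^i_k(r)<a$, and $u'_k(r)=V_k(r)\ge a/4$. Since $u'_k\le V_k$ everywhere, Eq. (10) gives

$$(Lu'_k+g_k)(r)\ge(LV_k+g_k)(r)\ge(\lambda^i+L\sigma)(r)\ge\bar g(r)-J\delta.$$

Let $s^{(i)}=\sum_kp_k$, so that $s^{(i)}\le aK_i$. At most $2K_i$ of the functions $p_k$ are nonzero at the ends of any one edge. Hence $E(s^{(i)})\le2K_i\sum_kE(p_k)$. The second inequality of Eq. (8) now yields

$$\begin{aligned}f^e(u)-f^e(u')&\ge\sum_k\Big(\langle Lu'_k+g_k,p_k\rangle+\tfrac12E(p_k)\Big)\\&\ge\langle\bar g-J\delta,s^{(i)}\rangle+\frac{E(s^{(i)})}{4K_i}.\end{aligned}\tag{14}$$

Let $s_\alpha$ be the sum of the $s^{(i)}$ over the steps assigned to mixed label $\alpha$, or zero if there are none. These steps have $\sum K_i\le2\Lambda R_\alpha$. Thus $s_\alpha\le2\Lambda R_\alpha a=CT_\alpha$, and by Cauchy–Schwarz

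$$\sum_i\frac{E(s^{(i)})}{4K_i}\ge\frac{E(s_\alpha)}{8\Lambda R_\alpha}\ge\frac{E(s_\alpha)}{CR_\alpha}.$$

Sum Eq. (14) over all steps of all phases. The total mass removed is at most $n$. The final remainder has entries at most $\xi$, so $f^e$ is at least $-2nKU\xi$ there. ∎

### A.4. Proof of Theorem 1.1

Let $x^*$ be optimal and put $\gamma=F(x)-F^*$. Let $u^+$ and $u^-$ be the positive and negative parts of $x^*-x$. At each pixel their sums over the labels agree and are at most one. Since $E(u_k^+-u_k^-)\ge E(u_k^+)+E(u_k^-)$,

$$f^{+1}(u^+)+f^{-1}(u^-)\le-\gamma.$$

Apply Lemma A.4 to both parts. At each pixel, the total amounts of the two signs differ by at most $K\xi$. Decrease amounts on the larger side until they agree. Each function $\langle\bar g,s\rangle+E(s)/(CR)$ is $5U$-Lipschitz in the $1$-norm on $[0,1]^\Omega$. We therefore obtain amounts with $S_Q=0$ and

$$\sum_\alpha\Big(\langle\bar g_\alpha,s_\alpha\rangle+\frac{E(s_\alpha)}{CR_\alpha}\Big)\le-\gamma+\rho,\qquad\rho=2nJ\delta+9nKU\xi.\tag{15}$$

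Any amounts with $S_Q=0$ satisfy

$$\sum_\alpha\frac{E(s_\alpha)}{R_\alpha}\le4\sum_{\alpha<Q}\frac{E(S_\alpha)}{R_{\alpha+1}}\le4Q^2\sum_\alpha\frac{E(s_\alpha)}{R_\alpha}.\tag{16}$$

For the first inequality use $e_\alpha s_\alpha=S_\alpha-S_{\alpha-1}$. For the second use $S_\alpha=-\sum_{\alpha'>\alpha}e_{\alpha'}s_{\alpha'}$. Both also use that $R_\alpha$ is nonincreasing.

Divide the amounts in Eq. (15) by $4Q^2C$. They become feasible for Eq. (6), and Eq. (16) gives

$$\min\Phi\le-\frac{\gamma-\rho}{4Q^2C}.$$

Now let $s$ be the computed solution of Eq. (6), and let $\tilde x$ be the argument of $\Pi$ in Eq. (7). Put $\kappa=4Q^3C=O(B^4J^{10})$. Convexity of $F$, Lemma A.2 and Eq. (16) give

$$F(\tilde x)-F(x)\le\frac1Q\sum_\alpha f^{e_\alpha}(s_\alpha\varphi^\alpha)\le\frac{\Phi(s)}Q\le-\frac{\gamma-\rho}\kappa+\xi.$$

The projection does not increase $F$. It is nonexpansive, so no edge term grows. Because the entries of $\tilde x(r)$ sum to one, it raises the negative entries to zero and lowers the others by the same total. The first change saves $U$ per unit of mass, and the second costs at most $U$ per unit.

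For large $c_0$ we have $\rho+\kappa\xi\le\varepsilon/2$, which completes the proof. ∎

## B. PROOF OF THE WORK AND DEPTH BOUNDS

Both subproblems have the layered form

$$\min_S\ \sum_{j=1}^q\Big(\frac{c_j}2E(S_j)-\langle f_j,S_j\rangle\Big)\quad\text{s.t.}\quad S_j(r)-S_{j-1}(r)\in I_j\quad(1\le j\le q+1).\tag{17}$$

Here $S_0=S_{q+1}=0$, the weights satisfy $0<c_1\le\dots\le c_q$, and each $I_j$ is a compact interval containing $0$. Eq. (3) has $q=1$ and Eq. (6) has $q=Q-1$. Auxiliary symbols in this appendix are independent of those in Appendix A.

### B.1. A maximum principle

**Lemma B.1** *Let $\nu>0$. For $1\le j\le q+1$, let $D_j\ge0$ and $|v_j|\le1$ be functions on $\Omega$. Suppose that $S_0=S_{q+1}=0$ and, for $1\le j\le q$,*

$$c_j(L+\nu I)S_j+D_j(S_j-S_{j-1}-v_j)-D_{j+1}(S_{j+1}-S_j-v_{j+1})=0.$$

*Then $|S_j|\le5q^2$ everywhere.*

*Proof.* Write $c[l,k]=c_l+\dots+c_k$ and put

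$$a_k=2q\sum_{j\le k}\frac{c_j}{c[1,j]}\le2q^2.$$

Choose a pixel $r$ and indices $1\le l\le k\le q$ that maximize $m+a_k$, where

$$m=\frac{\sum_{j=l}^kc_jy_j}{c[l,k]},\qquad y_j=S_j(r)-j.$$

Comparing with the intervals obtained by moving the left endpoint gives $y_l\ge m$, and $y_{l-1}\le m$ if $l>1$. Moving the right endpoint gives

$$y_k\ge m-2q\frac{c[l,k-1]}{c[1,k]}$$

and, if $k<q$,

$$y_{k+1}\le m-2q\frac{c[l,k+1]}{c[1,k+1]}\le m-2q\frac{c[l,k]}{c[1,k]}.$$

The two lower bounds hold trivially when $l=k$. Since $c[1,k]\le qc_k$, we obtain $y_k-y_{k+1}\ge2$ when $k<q$.

Suppose $m\ge q+1$. The bounds above then imply, also when $l=1$ or $k=q$, that

$$S_l(r)-S_{l-1}(r)\ge1,\qquad S_k(r)-S_{k+1}(r)\ge1.$$

Summing the equations from $l$ to $k$ gives

$$(L+\nu I)\sum_{j=l}^kc_jS_j+D_l(S_l-S_{l-1}-v_l)+D_{k+1}(S_k-S_{k+1}+v_{k+1})=0.$$

The function $\sum_{j=l}^kc_jS_j$ has a positive maximum at $r$, so the first term is positive there. The other two terms are nonnegative, a contradiction.

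Thus $m<q+1$. Comparison with one-element intervals gives $S_j\le2q^2+2q+1\le5q^2$ everywhere. Apply the same argument to $-S$. ∎

### B.2. Solving the layered program

A matrix is *SDDM* if it is symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries. A solve in such a matrix $M$ has relative error $\epsilon$ if its output $y$ for the right-hand side $w$ satisfies $\|y-M^{-1}w\|_M\le\epsilon\|M^{-1}w\|_M$.

**Lemma B.2** *Let $W\ge2$ bound $N$, $U$, $q$, $c_q$, $1/c_1$, all $\|f_j\|_\infty$ and the lengths of the $I_j$. A feasible point of Eq. (17) within $1/W$ of the optimal value can be found in $O(q^2\log^3W)$ iterations. Each uses $O(1)$ sparse products, entrywise operations, and one solve of relative error $1/5$. The matrices are SDDM, with $O(qN)$ nonzeros and condition number $W^{O(1)}$.*

*Proof.* Write the $P=2n(q+1)$ constraints as $AS\ge b$. Take $\nu=W^{-c}$ for a large constant $c$, and let $H$ be block diagonal with blocks $c_j(L+\nu I)$. For an integer $p\ge2$ and $\tau\ge\nu$, let $S(\tau)$ minimize

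$$\tfrac12S^THS-f^TS+\frac{\tau}{p-1}\sum_{i=1}^P\Big(\frac\tau{\sigma_i}\Big)^{p-1},\qquad\sigma=AS-b+\tau\mathbf 1>0.\tag{18}$$

The minimizer is unique and smooth in $\tau$. Comparison with the feasible point $0$ gives

$$\tfrac14\|S(\tau)\|_H^2+\frac\tau{p-1}\sum_i\Big(\frac\tau{\sigma_i}\Big)^{p-1}\le P\tau+f^TH^{-1}f\le W^{O(1)}\tau.\tag{19}$$

Taking $p$ to be a sufficiently large multiple of $\log W$ ensures that $\sigma_i\ge\tau/2$ for all $i$ and all $\tau\ge\nu$.

*Speed of the path.* Put $\lambda_i=(\tau/\sigma_i)^p$ and $D=\operatorname{diag}(p\lambda_i/\sigma_i)$. Differentiating $HS-f=A^T\lambda$ with respect to $\tau$ gives

$$(H+A^TDA)\dot S=A^TD(\sigma/\tau-\mathbf 1).$$

Split the vector $\sigma/\tau-\mathbf 1$ according to whether $\sigma_i\le2\tau$.

The first part has entries in $[-1,1]$. Combining the two rows of each interval constraint adds their weights and averages their signed offsets, so we obtain the system of Lemma B.1. This part contributes at most $10q^2$ to $\|A\dot S\|_\infty$.

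On the remaining rows, $0\le D_{ii}(\sigma_i/\tau-1)\le p2^{-p}/\nu$. Their contribution is at most $W^{O(1)}p2^{-p}\le1$. Hence $\|\dot\sigma\|_\infty\le12q^2$, and

$$\Big|\frac{d\log\sigma_i}{d\log\tau}\Big|\le24q^2.\tag{20}$$

*Following the path.* We maintain a point whose shifted slacks $\bar\sigma$ satisfy $|\log(\bar\sigma_i/\sigma_i(\tau))|\le1/(32p)$. By Eq. (19), $\|S(\tau)\|\le W^{O(1)}\sqrt\tau$. The point $0$ therefore qualifies at a sufficiently large $\tau=W^{O(1)}$.

Decrease $\log\tau$ by $1/(768pq^2)$, or by less at the last stage, and call the new parameter $\tau'$. By Eq. (20), $\sigma_i(\tau')$ lies in the interval with endpoints $\bar\sigma_i\exp(\pm1/(16p))$. On this interval, the second derivative of the $i$th barrier term lies between $\frac34\bar D_{ii}$ and $\frac54\bar D_{ii}$, where

$$\bar D_{ii}=p(\tau')^p/\bar\sigma_i^{\,p+1}.$$

Outside the interval, continue the term by its second-order Taylor polynomial at the nearer endpoint. The modified objective still has minimizer $S(\tau')$. Its Hessian lies everywhere between $\frac34M$ and $\frac54M$, where $M=H+A^T\bar DA$. This matrix is SDDM with $O(qN)$ nonzeros, and its eigenvalues lie between $W^{-O(1)}$ and $W^{O(1)}$.

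A gradient step preconditioned by $M$ multiplies the error in the $M$-norm by at most $1/4$. With a solve of relative error $1/5$, the factor is at most $\frac14+\frac15\cdot\frac54=\frac12$. So $O(\log W)$ steps reduce the error below any fixed power of $1/W$ and restore the invariant. After $O(q^2\log^2W)$ stages we reach $\tau=\nu$.

*Rounding.* The point $S(\nu)$ violates each constraint by less than $\nu$. Comparing Eq. (18) with its value at an optimum of Eq. (17) shows that the original objective at $S(\nu)$ exceeds the optimum by at most $W^{O(1)}\nu$.

Compute $S(\nu)$ within $\nu$ in each coordinate. At every pixel, clip the increments $S_j-S_{j-1}$ to $I_j$. Then scale down either the positive or the negative increments so that they sum to zero. The result is feasible because $0\in I_j$. Each coordinate has moved by $O(q\nu)$, which changes the objective by at most $W^{O(1)}\nu$. The exponents in these two error bounds do not depend on $c$, so a large $c$ gives error at most $1/W$. ∎

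### B.3. Proof of Theorem 1.2

We use the following consequence of [14, Theorem 1.2]. Given an SDDM matrix with $m$ nonzeros and condition number at most $\chi$, a randomized algorithm constructs, with probability at least $1/2$, a solver of relative error $1/5$. Construction and application each take $m\log^{O(1)}(2m\chi)$ work and $\log^{O(1)}(2m\chi)$ depth.

To amplify the success probability, run $O(B)$ independent copies within these budgets. For each system $My=w$, keep the output with the least value of $\frac12y^TMy-w^Ty$. This output has the least error in the $M$-norm, so a solve fails with probability at most $2^{-B}$.

Pad the labels as in Section 3.1, and take $B$ to be a sufficiently large constant multiple of $\ell$. Lemma B.2 applies to Eqs. (3) and (6) with $W=2^{O(B)}$ and $q=O(\ell^2)$. Each subproblem is therefore solved to accuracy $2^{-B}$ with $N\ell^{O(1)}$ work and $\ell^{O(1)}$ depth.

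An update consists of $2B(K-1)$ matches in $J$ rounds, followed by one reduced program. The random order, prices, mixtures and projections require only sums, products along the tree, and sorting. One update thus takes $NK\ell^{O(1)}$ work and $\ell^{O(1)}$ depth.

Start from $x_k\equiv1/K$, whose error is at most $2nU$. By Theorem 1.1, after $\lceil\kappa\ln(4nU/\varepsilon)\rceil=\ell^{O(1)}$ successful updates the error is at most $\varepsilon$. A union bound over all updates and linear solves gives failure probability at most $1/(NK)$. ∎

## C. REFERENCES

[1] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. IEEE ICIP*, 2011. MERL TR2011-064.

[2] L. Chen, R. Peng, and D. Wang, "ℓ₂-norm flow diffusion in near-linear time," in *Proc. IEEE FOCS*, 2021.

[3] A. Vladu, "Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices," arXiv:2504.20619, 2025.

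[4] C.-H. Liu, A. Sidford, and T.-W. Tu, "Near-optimal parallel M-matrix scaling," arXiv:2610.22302, 2026.

[5] C. Gräser and O. Sander, "Truncated nonsmooth Newton multigrid methods for simplex-constrained minimization problems," IGPM Report 384, RWTH Aachen, 2014.

[6] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. PAMI*, vol. 23, 2001.

[7] V. Lempitsky, C. Rother, S. Roth, and A. Blake, "Fusion moves for Markov random field optimization," *IEEE Trans. PAMI*, vol. 32, 2010.

[8] O. Veksler, "Efficient parallel optimization for Potts energy with hierarchical fusion," in *Proc. IEEE CVPR*, 2015.

[9] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. PAMI*, vol. 25, 2003.

[10] R. Polyak, "Modified barrier functions (theory and methods)," *Mathematical Programming*, vol. 54, 1992.

[11] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. IEEE FOCS*, 2017.

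[12] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, "Much faster algorithms for matrix scaling," in *Proc. IEEE FOCS*, 2017.

[13] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, 1991.

[14] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," in *Proc. ACM STOC*, 2014. arXiv:1311.3286.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, 1963.
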